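\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\hd}{h_{\mathrm d}}
\newcommand{\hf}{h_{\mathrm f}}
\newcommand{\Eder}{\mathcal E_{\mathrm{der}}}
\newcommand{\Efit}{\mathcal E_{\mathrm{fit}}}
\newcommand{\rb}{\bar\rho}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Deriving versus fitting the radial link: minimax rates for elliptical discriminant analysis with a shared generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
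For two elliptical classes with a common unknown generator, the radial link in the Bayes rule can be learned in two ways. It can be derived from the within-class law of the Mahalanobis radius, or fitted to the labels in a generalized additive model. We determine the minimax excess risk of both routes for links of smoothness $\beta>1$, without moment conditions. When the intercept of the log-odds is at most $\delta$, the optimal rate is
\[
n^{-1/2}+\min\{\delta\, n^{-(\beta-1)/(2\beta+1)},\;n^{-\beta/(2\beta+1)}\}.
\]
It is attained by an explicit derived rule, and it is parametric exactly when $\delta\lesssim n^{-3/(4\beta+2)}$. Fitting can be polynomially worse. For classes at separation $\Delta$ it loses in rate exactly when $n^{-1/2}\ll\Delta\ll n^{-1/(2\beta+1)}$. It can need order $n^{1+1/(2\beta+1)}$ observations to match $n$ observations of the derived rule, even when it is given the true priors, centres and scatters. This reverses Efron's Gaussian comparison, where logistic regression becomes fully efficient as the classes merge. The gap persists under a margin condition, and we find how much distortion of the feature distribution removes it.
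\end{abstract}

\noindent\textbf{Highlights:}
\begin{itemize}
\item Matching upper and lower bounds for classification with a shared unknown generator
\item An unknown link costs nothing in rate exactly when the classes are nearly balanced
\item For weakly separated classes, deriving the link beats fitting it by a power of $n$
\item For fixed classes, the likelihood efficiency of fitting tends to the nearest-neighbour error
\end{itemize}

\section{Introduction}

Let two classes have priors $\pi_c$ and densities $p_c(x)=|\Sigma_c|^{-1/2}g(D_c^2(x))$, where $D_c^2(x)=(x-\mu_c)^\T\Sigma_c^{-1}(x-\mu_c)$ and $c\in\{0,1\}$. Their posterior log-odds are
\begin{equation}\label{eq:bridge}
\Lambda=b+\log g(D_1^2)-\log g(D_0^2),\qquad
b=\log\frac{\pi_1}{\pi_0}+\frac12\log\frac{|\Sigma_0|}{|\Sigma_1|}.
\end{equation}
\citet{ghosh2025} exploit this additivity by fitting a generalized additive model (GAM) to the two radii. \citet{zab2026} points out that the link $\log g$ is already determined by the within-class law of the radius. He asks whether it should be derived from that law instead, and whether the problem then becomes parametric. His procedure takes a fractional-power basis from the radial model and estimates its coefficients by logistic regression. He proves $\sqrt n$-consistency for a fixed basis and Bayes-optimality in an iterated limit, and reports empirical parity with the GAM.

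These results leave both questions open when the link is unknown. This paper answers them in the minimax sense. We call a link \emph{derived} when it is estimated from the distribution of the radii, and \emph{fitted} when it is estimated from the labels given the features. In this terminology the coefficients in both papers above are fitted.

Two observations drive the results. First, on the Bayes boundary the two link values in \eqref{eq:bridge} differ by exactly $b$. A classifier therefore needs only the increments of the link over distances of order $|b|$. Second, if the classes are at separation $\Delta$, the two radii of every point differ by $O(\Delta)$ on a logarithmic scale. A label then carries information of order $\Delta^2$ about the slope of the link, whereas the information in a radius does not depend on $\Delta$.

\paragraph{Contributions.}
\begin{enumerate}
\item[\textbf{(C1)}] \emph{The minimax rate.} We find the optimal excess risk jointly in the sample size, the separation and the intercept, with and without a margin condition (Theorem~\ref{thm:der}). One closed-form classifier attains it in all these regimes.
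\item[\textbf{(C2)}] \emph{The cost of fitting.} We find the optimal excess risk when only the additive model for the labels is trusted. It is larger by a power of $n$ in an explicit range of separations (Theorem~\ref{thm:fit}, Corollary~\ref{cor:gap}). The lower bound covers every choice of basis, penalty and tuning rule.
\item[\textbf{(C3)}] \emph{The transition between them.} Theorem~\ref{thm:fit} also gives the rate when the feature density is correct only up to a relative error $\tau$.
\item[\textbf{(C4)}] \emph{Efficiency of logistic regression.} For a finite basis we give an exact efficiency formula under the elliptical model itself, and identify its two limits (Proposition~\ref{prop:eff}).
\end{enumerate}

\section{Background and related work}

\subsection{Elliptical classifiers and generator estimation}
When $b=0$ and $g$ is decreasing, the Bayes rule picks the smaller radius whatever $g$ is. This classical fact underlies maximum-depth classification \citep{ghosh2005}; see \citet{feng2026} for a recent account of elliptical discriminant rules. Theorem~\ref{thm:der} measures how far from $b=0$ the generator remains statistically irrelevant.

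The generator has been estimated by kernel smoothing of transformed radii \citep{liebscher2005}, by mixture sieves \citep{battey2014} and under shape constraints \citep{xu2021}. Our estimator is of Liebscher's type. What we add is the analysis of its increments across the Bayes boundary. The rates for estimating a function and its derivative are those of \citet{stone1980}, and the rate for additive logistic models is that of \citet{stone1986}. The endpoint $\Delta=\delta=1$ of our results is thus the expected one-dimensional rate.

\subsection{Generative and discriminative estimation}
\citet{efron1975} compared logistic regression with normal discriminant analysis. Its efficiency is poor for distant classes and tends to one as they merge. The comparison was extended to other parametric models by \citet{oneill1980}, \citet{ng2002} and \citet{liang2008}. We know of no earlier separation of the two minimax \emph{rates} for elliptical classes. To define the discriminative problem we follow \citet{zadrozny2004}, who distinguishes learners by whether they tolerate selection of the training sample on the features.

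\subsection{Minimax theory of classification}
The margin condition is due to \citet{mammen1999}. The passage from pointwise deviation bounds to excess risk follows \citet{audibert2007}, and smoothing more heavily in the tails follows \citet{gadat2016}. Rates that depend on the class separation were obtained by \citet{gadat2020} in a Gaussian functional model. Our lower bounds use Assouad's method.

\section{The shared-link framework}

\subsection{Setup}
We observe i.i.d.\ pairs $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$. Let $P$ be the law of $x$ and $p$ its density. Let $\sigma$ be the logistic function and $\eta=\sigma(\Lambda)$. The excess risk of a classifier $\widehat y$ is
\begin{equation}\label{eq:excess}
R(\widehat y)-R^\star=\int|2\eta-1|\,\indic\{\widehat y\ne\indic\{\Lambda>0\}\}\,dP .
\end{equation}
We say that $\widehat y$ \emph{errs} at $x$ if it differs there from $\indic\{\Lambda>0\}$.

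We work on the scale on which Student links are linear. Put
\[
S_c=\log(1+D_c^2),\qquad G(s)=g(e^s-1),\qquad\varphi=\log G,
\]
so that $\Lambda=b+\varphi(S_1)-\varphi(S_0)$. By polar coordinates, the own-class radius $S=S_y(x)$ is independent of $y$ and has density
\begin{equation}\label{eq:radial}
\rho=JG,\qquad J(s)=\frac{\pi^{d/2}}{\Gamma(d/2)}(e^s-1)^{d/2-1}e^s .
\end{equation}
This is the identifiability formula of \citet{zab2026} in the variable $s$.

Fix $d\ge2$, a smoothness $\beta>1$, a tail index $\nu>0$ and a constant $L$ that is sufficiently large in terms of $(d,\beta,\nu)$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on these four numbers. Define
\[
\rb(s)=\min(s,1)^{d/2-1}e^{-\nu s/2}.
\]
Let $Q_c$ be the elliptical law with parameters $(\mu_c,\Sigma_c)$ under which $S_c$ has density proportional to $\rb^{\,1/(2\beta+2)}$. Write $C^a$ for the H\"older space of order $a$, with a Lipschitz top derivative when $a$ is an integer.

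\begin{assumption}\label{ass}
Let $n^{-1/2}\le\Delta\le1$, $0\le\delta\le\Delta$ and $\alpha\in\{0,1\}$. The class $\mathcal P_\alpha(\Delta,\delta)$ consists of the shared-generator models satisfying the following.

\textup{(A1)} $L^{-1}\le-\varphi'\le L$, $\ \|\varphi'\|_{C^{\beta-1}}\le L$ and $G(s)\le Le^{-(\nu+d)s/2}$.

\textup{(A2)} $L^{-1}I\preceq\Sigma_0\preceq LI$, $\ \sup_x|S_1(x)-S_0(x)|\le\Delta$ and $|b|\le\delta$.

\textup{(A3)} $Q_c\{|\Lambda|\le t\}\le L(t/\Delta)^\alpha$ for all $t>0$ and $c=0,1$.
\end{assumption}

Since $\nu$ may be arbitrarily small, (A1) does not require even a mean. The separation bound in (A2) says, up to constants, that the centres and the scatters differ by at most $\Delta$. The restriction $\delta\le\Delta$ is natural because the Bayes rule is constant when $|b|>L\Delta$. For $\alpha=0$, (A3) is empty. For $\alpha=1$ it is the margin condition of a regular boundary, under a law that gives extra weight to the sparsely sampled centre and tails.

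Letting $x\to\infty$ in (A2) gives $e^{-\Delta}\Sigma_0\preceq\Sigma_1\preceq e^\Delta\Sigma_0$. Normalization and (A1) give $G(0)\asymp1$ and $G(s)\ge G(0)e^{-Ls}$. Also $J$ is nondecreasing, with $J(s)\asymp\min(s,1)^{d/2-1}e^{ds/2}$. Hence
\begin{equation}\label{eq:facts}
\pi_c\asymp1,\qquad |2\eta-1|\asymp|\Lambda|\lesssim\Delta,\qquad p\asymp G(S_0)\asymp G(S_1),\qquad \rb^{\,C}\lesssim\rho\lesssim\rb .
\end{equation}

\subsection{The derived and the fitted problem}
The minimax excess risk of the elliptical model, with all parameters unknown, is
\[
\Eder(n)=\inf_{\widehat y}\ \sup_{\mathcal P_\alpha(\Delta,\delta)}\ \{\E R(\widehat y)-R^\star\}.
\]

A conditional likelihood makes no use of a model for the features, and it remains valid if the sample is selected on $x$. For $0\le\tau\le\frac12$, let the training pairs have density
\[
w(x)\,\pi_yp_y(x),\qquad |w-1|\le\tau,\quad \int w\,dP=1,
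\]
with $w$ unknown. The posterior is still $\eta$. Let $\mathcal E_\tau(n)$ be the minimax value of \eqref{eq:excess} over $\mathcal P_\alpha(\Delta,\delta)$ and all such $w$, when the classifier is \emph{given} $\gamma=(\pi_c,\mu_c,\Sigma_c)_{c=0,1}$. We put
\[
\Efit=\mathcal E_{1/2}.
\]
No guarantee that uses only the additive model for the labels, and the order of magnitude of the design density, can improve on $\Efit$. Revealing $\gamma$ favours the fitted side of the comparison. Clearly $\Eder\ge\mathcal E_0$.

All our rates are expressed through
\begin{equation}\label{eq:rates}
r(h)=\min(\delta,h)\,h^{\beta-1},\qquad \hd=n^{-1/(2\beta+1)},\qquad \hf=(n\Delta^2)^{-1/(2\beta-1)} .
\end{equation}
Here $r(h)$ is the amount by which a perturbation of the link at resolution $h$ can change an increment over distance $\delta$.

\subsection{From pointwise errors to excess risk}
Put $u(s)=\rb(s)^{1/(2\beta+1)}/\rho(s)$ and $U(x)=\max_cu(S_c(x))$. By \eqref{eq:facts},
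\begin{equation}\label{eq:u}
1\le\rb^{\,-2\beta/(2\beta+1)}\lesssim u\lesssim\rb^{\,-C}.
\end{equation}

\begin{lemma}\label{lem:int}
For every $t>0$,
\[
\int|\Lambda|\min\{1,(t^2U/\Lambda^2)^2\}\,dP\lesssim\Delta^{-\alpha}t^{1+\alpha}.
\]
\end{lemma}
\begin{proof}
Let $Q=Q_0+Q_1$. By \eqref{eq:radial} and \eqref{eq:facts}, $dP\asymp\rho(S_c)\rb(S_c)^{-1/(2\beta+2)}dQ_c$. Thus $u(S_c)\,dP\asymp\rb(S_c)^{a}dQ_c$ with $a=\frac1{2\beta+1}-\frac1{2\beta+2}>0$. By \eqref{eq:u} there is a constant $q\in(0,1)$ such that $dP\lesssim U^{1+q}dP\lesssim dQ$.

On $\{|\Lambda|>t\}$ use $\min(1,z^2)\le z^{1+q}$ and split dyadically. The integral is at most a constant times
\[
t\,Q\{|\Lambda|\le t\}+t\sum_{j\ge0}2^{-j(1+2q)}Q\{|\Lambda|\le2^{j+1}t\}.
\]
Now apply (A3).
\end{proof}

\section{The minimax rate of the derived link}

\subsection{The classifier}
\emph{Step 1: geometry.} Use the first half of the sample. Let $\widehat\pi_c$ be the class proportions and $\widehat\mu_c$ the coordinatewise medians. Let $\widehat\Sigma_c$ be the symmetric matrix for which $(v^\T\widehat\Sigma_cv)^{1/2}$ is half the interquartile range of $v^\T x$ in class $c$, for every $v=e_j$ and $v=e_j+e_l$, $j<l$. This is the polarization device of \citet{gk1972}. If these estimates are undefined or not positive definite, classify arbitrarily. Otherwise form $\widehat D_c$, $\widehat S_c$ and $\widehat b$.

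\begin{lemma}[First stage]\label{lem:first}
The two scatters can be multiplied by a common factor of order one, and $g$ rescaled accordingly, so that the following hold. Conditions \textup{(A1)} and \textup{(A3)} hold with a constant $L'$ in place of $L$, and \eqref{eq:facts} holds. The error
\[
\varepsilon=\sum_c\bigl(|\widehat\pi_c-\pi_c|+\|\widehat\mu_c-\mu_c\|+\|\widehat\Sigma_c-\Sigma_c\|\bigr)
\]
satisfies $\Prob(\varepsilon>t)\lesssim e^{-nt^2/C}$ for $t\le\varepsilon_0$, a small constant. On $\{\varepsilon\le\varepsilon_0\}$,
\begin{equation}\label{eq:first}
|\widehat D_c-D_c|\lesssim\varepsilon(1+D_c),\qquad\sup_x|\widehat S_c-S_c|+|\widehat b-b|\lesssim\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
In class $c$, $v^\T x$ is distributed as $v^\T\mu_c+(v^\T\Sigma_cv)^{1/2}Y$. Here $Y$ is symmetric and its law does not depend on $c$ or $v$. By (A1), its density is $\lesssim(1+y^2)^{-(\nu+1)/2}$ and is bounded below on compact sets. Its upper quartile $q$ therefore satisfies $q\asymp1$.

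Replace $\Sigma_c$ by $q^2\Sigma_c$. This leaves $\Lambda$ and $b$ unchanged and composes the link with $s\mapsto\log(1+q^2(e^s-1))$. That map has derivative $\asymp1$, has bounded higher derivatives, and stays within $C$ of the identity. The densities of $Q_c$ change by bounded factors. This proves the first claim.

The tail bound follows from Hoeffding's inequality for the class counts and the Dvoretzky--Kiefer--Wolfowitz inequality for the finitely many projections, using the lower bound on the density of $Y$. The first bound in \eqref{eq:first} is the triangle inequality. The second follows because $z\mapsto\log(1+z^2)$ has derivative $\lesssim1/(1+z)$.
\end{proof}

\emph{Step 2: the link.} Fix a $C^1$ kernel $K$ supported on $[1,2]$, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for $1\le j\le\lceil\beta\rceil$. Pool the own-class radii $V_i=\widehat S_{y_i}(x_i)$ of the $n'$ observations in the second half, and invert \eqref{eq:radial}:
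\[
\widehat G_h(s)=\frac1{n'h}\sum_i\frac{K((V_i-s)/h)}{J(V_i)} .
\]

\emph{Step 3: the rule.} Fix a base bandwidth $h_*\in[\hd,1]$. At a point $x$ put $s_c=\widehat S_c(x)$, $s=\min(s_0,s_1)$ and
\begin{equation}\label{eq:h}
h=\min\{1,\;h_*\,\rb(s)^{-1/(2\beta+1)}\}.
\end{equation}
If $|s_1-s_0|>L'|\widehat b|$, choose the class with the smaller $s_c$. Otherwise choose class $1$ if and only if $e^{\widehat b}\widehat G_h(s_1)>\widehat G_h(s_0)$.

The same estimate, with the same bandwidth, appears on both sides of the last inequality. Its errors therefore largely cancel when $\widehat b$ is small.

\subsection{The upper bound}
\begin{proposition}\label{prop:upper}
\textup{(i)} With $h_*=\hd$, uniformly over $\mathcal P_\alpha(\Delta,\delta)$,
\[
\E R(\widehat y)-R^\star\lesssim\Delta^{-\alpha}\{n^{-1/2}+r(\hd)\}^{1+\alpha}.
\]
\textup{(ii)} If the true $\gamma$ replaces Step~1, the sample is selected with tolerance $\tau$, and $h_*=\max(\hd,\tau^{1/\beta})$, then $\E R(\widehat y)-R^\star\lesssim\Delta^{-\alpha}r(h_*)^{1+\alpha}$.
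\end{proposition}
\begin{proof}
We treat both parts together, with $\tau=0$ in (i), and $\varepsilon=0$, $L'=L$ in (ii). Condition on the first half, assume $\varepsilon\le\varepsilon_0$, and put $t=r(h_*)+\varepsilon$.

The set $\{\min_cD_c<C\varepsilon\}$ has probability $\lesssim\varepsilon^2$. Fix $x$ outside it. Then \eqref{eq:first} gives $\widehat D_c(x)\asymp D_c(x)$, so $u(s)\lesssim U(x)$. We claim that
\begin{equation}\label{eq:point}
\Prob(\widehat y\text{ errs at }x)\lesssim\bigl(t^2u(s)/\Lambda(x)^2\bigr)^2 .
\end{equation}

Let $\Lambda'=\widehat b+\varphi(s_1)-\varphi(s_0)$, so that $|\Lambda'-\Lambda(x)|\lesssim\varepsilon$. If $|s_1-s_0|>L'|\widehat b|$, then $|\varphi(s_1)-\varphi(s_0)|>|\widehat b|$ and the rule follows the sign of $\Lambda'$. It can err only if $|\Lambda(x)|\lesssim\varepsilon$, and \eqref{eq:point} holds.

Now let $|s_1-s_0|\le L'|\widehat b|$. The rule follows the sign of
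\[
T=\frac1{n'}\sum_i\frac{\chi(V_i)}{G(s_0)J(V_i)},\qquad
\chi(z)=\frac1h\Bigl\{e^{\widehat b}K\Bigl(\frac{z-s_1}h\Bigr)-K\Bigl(\frac{z-s_0}h\Bigr)\Bigr\}.
\]
Put $a=\min(1,|\widehat b|/h)$. Since $K$ is Lipschitz, $|\chi|\lesssim a/h$. The support of $\chi$ has measure at most $2h$, and on it $G\asymp G(s_0)$ and $J\ge J(s)$.

\emph{Bias.} By \eqref{eq:first} and (A1), the training density of class $c$ equals
\[
\pi_c|\widehat\Sigma_c|^{-1/2}G(\widehat S_c)\{1+O(\varepsilon+\tau)\}
\]
uniformly on $\mathbb R^d$. Hence $V_i$ has density $JG\{1+O(\varepsilon+\tau)\}$. Writing $B(z)=\int K(v)G(z+hv)\,dv-G(z)$, we obtain
\[
\E T=e^{\Lambda'}-1+\frac{e^{\widehat b}B(s_1)-B(s_0)}{G(s_0)}+O\bigl(a(\varepsilon+\tau)\bigr).
\]
The $C^\beta$ norm of $G$ on $[z,z+2]$ is $\lesssim G(z)$. Taylor's formula therefore gives $|B|\lesssim h^\beta G$ and $|B'|\lesssim h^{\beta-1}G$. So the middle term is $\lesssim\min(h^\beta,|\widehat b|h^{\beta-1})=ah^\beta$. Since $\tau\le h^\beta$,
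\[
|\E T-(e^{\Lambda(x)}-1)|\lesssim ah^\beta+\varepsilon .
\]

\emph{Fluctuation.} Each summand of $T$ is $\lesssim a/(h\rho(s))$ in absolute value and has second moment $\lesssim a^2/(h\rho(s))$. With $v=1/(nh\rho(s))$, expanding the fourth power gives
\[
\E(T-\E T)^4\lesssim a^4(v^2+v^3).
\]
If $h<1$, then \eqref{eq:u}, \eqref{eq:h} and $nh_*^{2\beta+1}\ge1$ give
\begin{equation}\label{eq:bv}
h^{2\beta}+v\lesssim h_*^{2\beta}u(s).
\end{equation}
Moreover $ah_*^\beta\le\min\{1,(\delta+C\varepsilon)/h_*\}h_*^\beta\lesssim t$. So if $h<1$ and $v\le1$,
\[
\E\bigl(T-(e^{\Lambda(x)}-1)\bigr)^4\lesssim(t^2u(s))^2 .
\]
Markov's inequality and $|e^\Lambda-1|\asymp|\Lambda|$ now give \eqref{eq:point}.

If $h=1$ or $v>1$, then $h_*^{2\beta}u(s)\gtrsim1$, by \eqref{eq:u} or \eqref{eq:bv} respectively. Hence $t\sqrt{u(s)}\gtrsim\delta+\varepsilon$. In the present branch of the rule $|\Lambda(x)|\lesssim\delta+\varepsilon$, so \eqref{eq:point} is trivial.

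By \eqref{eq:excess}, \eqref{eq:point} and Lemma~\ref{lem:int}, the conditional excess risk is $\lesssim\Delta^{-\alpha}t^{1+\alpha}+\varepsilon^2$. Take expectations using Lemma~\ref{lem:first}. The event $\varepsilon>\varepsilon_0$ contributes $\lesssim e^{-n/C}$.
\end{proof}

\subsection{The lower bound}
One construction serves both problems. Only the information that the sample carries about it changes.

\begin{proposition}\label{prop:lower}
\textup{(i)} Let $0<h\le1$ satisfy either
\[
\textup{(a)}\ \ h\le\hd,\qquad\text{or}\qquad\textup{(b)}\ \ h\le\min(\tau^{1/\beta},\hf).
\]
Then $\mathcal E_\tau(n)\gtrsim\Delta^{-\alpha}r(h)^{1+\alpha}$.

\textup{(ii)} $\Eder(n)\gtrsim\Delta^{-\alpha}n^{-(1+\alpha)/2}$, even if the link is known.
\end{proposition}
\begin{proof}
We use Assouad's argument in the following form. Suppose that models indexed by $\omega\in\{\pm1\}^m$ have feature laws comparable to a fixed law $P_\circ$. Suppose that on disjoint sets $E_j$ we have $|\Lambda_\omega|\gtrsim a$, with a sign that flips when $\omega_j$ flips. Suppose also that the one-observation training laws of neighbouring $\omega$ have Kullback--Leibler divergence at most $1/(2n)$. By Pinsker's inequality, neighbouring samples are within $\frac12$ in total variation. At each $x\in E_j$, any classifier then errs with average probability at least $\frac14$. By \eqref{eq:excess},
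\begin{equation}\label{eq:assouad}
\max_\omega\{\E_\omega R_\omega(\widehat y)-R_\omega^\star\}\gtrsim a\sum_jP_\circ(E_j).
\end{equation}

Let $\kappa>0$ be sufficiently small in terms of $(d,\beta,\nu)$; the constant $L$ is taken large afterwards. Put
\[
k=(\nu+d)/2,\qquad b=\kappa^2\delta,\qquad\zeta=b/k,\qquad\mu_0=0,\qquad\Sigma_0=I,
\]
and $\Omega=\{\frac12\le\|x\|\le1\}$. The priors are chosen to produce the intercept $b$.

\emph{Reference model for $\alpha=0$.} Take the nested geometry $D_1^2=e^\zeta D_0^2$, and put $Z_c=\log D_c^2$. Choose a smooth link $\varphi_\circ$ with $-\varphi_\circ'\ge k$, with equality for large $s$, whose generator is proportional to $t^{-k}$ on $[\frac14,2]$.

\emph{Reference model for $\alpha=1$.} Take the Student link $\varphi_\circ(s)=\text{const}-ks$, and put $Z_c=S_c$. With $\theta=\kappa\Delta$ and $|\lambda-1|\le\kappa$, let
\[
D_1^2=(1+\theta)\Bigl\|x-\frac{\theta\lambda}{1+\theta}e_1\Bigr\|^2 .
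\]
Then
\begin{equation}\label{eq:xi}
S_1-S_0=\log(1+\theta\xi_\lambda),\qquad
\xi_\lambda(x)=\frac{\|x\|^2-2\lambda x_1+\theta\lambda^2/(1+\theta)}{1+\|x\|^2}.
\end{equation}
We use $\lambda=1$ in part (i).

Both reference models satisfy (A2), and in both
\[
\Lambda_\circ=k\{\zeta-(Z_1-Z_0)\}\quad\text{on }\Omega.
\]

\emph{Perturbations.} In (i) we may assume $\delta>0$. Decreasing $h$ by a bounded factor, we may also assume that $h$ is small and that either $\zeta\le h/2$ or $\zeta\ge8h$. In the first case put $\ell=4h$. In the second choose $\ell\in[16h,48h]$ with $\zeta/\ell\in\mathbb Z+\frac12$. This is possible because the numbers $\zeta/(i+\frac12)$, $i\ge0$, start at $2\zeta\ge16h$ and decrease to zero by factors of at most $3$.

Take $m\asymp1/h$ points $z_j$ with spacing $\ell$, such that each $[z_j,z_j+4h]$ lies in $Z_0(\Omega)$. Fix a smooth $\psi$ supported on $[0,4]$ with $\psi(z)=z$ on $[1,3]$, and put
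\[
f_j(z)=\kappa h^\beta\psi\bigl((z-z_j)/h\bigr),\qquad f_\omega=\sum_j\omega_jf_j .
\]
Add $f_\omega$, as a function of the variable $Z$, to the reference link and renormalize. The derivative of the perturbation has $C^{\beta-1}$ norm $O(\kappa)$, so (A1) holds. The normalizing constant cancels from the log-odds:
\[
\Lambda_\omega=\Lambda_\circ+f_\omega(Z_1)-f_\omega(Z_0).
\]

\emph{The margin condition.} Let $\alpha=1$. It suffices to check (A3) for $t\le\kappa\theta$. The perturbed links have $-\varphi'\in[k/2,2k]$, so $|\Lambda_\omega|\le t$ forces $\xi_\lambda=O(\kappa)$.

On a sphere of radius in $[\frac14,\frac54]$, this confines $x_1/\|x\|$ to $[-\frac34,\frac34]$, where its density under the uniform law is bounded. By \eqref{eq:xi}, $\Lambda_\omega$ is monotone in $x_1/\|x\|$ on that sphere, with slope $\asymp\theta$. These radii therefore contribute $\lesssim t/\theta$ to $Q_c\{|\Lambda_\omega|\le t\}$.

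At all other radii $\Lambda_\omega=\Lambda_\circ$, so $\xi_\lambda$ lies in a fixed interval near $0$ of length $\lesssim t/\theta$. The level sets of $\xi_\lambda$ near $0$ are spheres of radius close to $1$, whose centres and radii are Lipschitz in the level. Thus $x$ lies in a spherical shell of thickness $\lesssim t/\theta$. This shell meets a ball of radius $R$ in volume $\lesssim R^{d-1}t/\theta$. The density of $Q_c$ on it is $\lesssim\|x-\mu_c\|^{2-d}$. Summing over dyadic $R$ again gives $\lesssim t/\theta$, which proves (A3).

\emph{The sets $E_j$.} Let $a=\kappa h^{\beta-1}\min(\zeta,h)\asymp r(h)$ and
\[
E_j=\{z_j+h\le Z_0\le z_j+2h,\ \ |\Lambda_\circ|\le a/4\}.
\]
On $E_j$ we have $|Z_1-Z_0-\zeta|\le\min(\zeta,h)/2$.

If $\zeta\le h/2$, both $Z_0$ and $Z_1$ lie in the linear part of $f_j$. Then
\[
f_\omega(Z_1)-f_\omega(Z_0)=\omega_j\kappa h^{\beta-1}(Z_1-Z_0).
\]
If $\zeta\ge8h$, the choice of $\ell$ puts $Z_1$ outside the supports of all the $f_i$, and the difference is $-\omega_jf_j(Z_0)$. In both cases its absolute value is at least $a/2$. So $|\Lambda_\omega|\ge a/4$ on $E_j$, and the sign flips with $\omega_j$.

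For $\alpha=0$, $\Lambda_\circ$ vanishes on $\Omega$ and $P_\circ(E_j)\asymp h$. For $\alpha=1$, by \eqref{eq:xi}, the condition on $\Lambda_\circ$ places $x_1/\|x\|$ in an interval of length $\asymp a/\Delta$ near $\|x\|/2$. In both cases $\sum_jP_\circ(E_j)\gtrsim(a/\Delta)^\alpha$.

\emph{Information in case (a).} Take $w=1$. Neighbouring models differ only in the law of $S$, by a log-density ratio $\pm2f_j+\text{const}$. Their divergence is therefore $O(\kappa^2h^{2\beta+1})$, which is at most $1/(2n)$.

\emph{Information in case (b).} Take $w_\omega=p_\circ/p_\omega$, the ratio of the two feature densities. Then $|w_\omega-1|=O(\kappa h^\beta)\le\tau$, and the training features have law $P_\circ$ for every $\omega$. Only the labels distinguish neighbours $\omega,\omega'$. Since $\sigma'\le\frac14$, their divergence is at most
\[
\frac18\int(\Lambda_\omega-\Lambda_{\omega'})^2dP_\circ
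=\frac12\int\{f_j(Z_1)-f_j(Z_0)\}^2dP_\circ=O(\kappa^2\Delta^2h^{2\beta-1}).
\]
Here we used $|Z_1-Z_0|\le\Delta$, $|f_j'|=O(\kappa h^{\beta-1})$, and the fact that the integrand vanishes outside a set of probability $O(h)$. The bound is at most $1/(2n)$ because $h\le\hf$. In both cases \eqref{eq:assouad} proves (i).

\emph{Part (ii).} Let $\alpha=1$. Take the unperturbed Student link, $b=0$, and the two values $\lambda=1\pm\kappa/(\Delta\sqrt n)$. The two models satisfy (A3), as checked above. They differ by a shift of $\mu_1$ of size $O(\kappa^2n^{-1/2})$. The Student log-density has bounded Hessian, so their divergence is at most $1/(2n)$.

Let $E$ be the subset of $\Omega$ where $|\xi_1|\le\kappa/(20\Delta\sqrt n)$. On $E$, $x_1$ is close to $\|x\|^2/2$, so $\partial_\lambda\xi_\lambda\le-\frac1{10}$. The two log-odds thus have opposite signs on $E$, and size $\gtrsim n^{-1/2}$. Since $P_\circ(E)\asymp1/(\Delta\sqrt n)$, \eqref{eq:assouad} gives the lower bound $1/(n\Delta)$.

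For $\alpha=0$, apply this result to the subclass $\mathcal P_1(n^{-1/2},0)\subset\mathcal P_0(\Delta,\delta)$.
\end{proof}

\subsection{When the problem is parametric}
\begin{theorem}[Minimax rate with a shared generator]\label{thm:der}
For $\alpha\in\{0,1\}$, $n^{-1/2}\le\Delta\le1$ and $0\le\delta\le\Delta$,
\[
\Eder(n)\asymp\Delta^{-\alpha}\Bigl[n^{-1/2}+\min\bigl\{\delta\,n^{-\frac{\beta-1}{2\beta+1}},\;n^{-\frac\beta{2\beta+1}}\bigr\}\Bigr]^{1+\alpha}.
\]
The rate is attained by Steps 1--3 with $h_*=\hd$, which do not use $\alpha$, $\Delta$ or $\delta$.
\end{theorem}
\begin{proof}
The minimum equals $r(\hd)$. The upper bound is Proposition~\ref{prop:upper}(i). For the lower bound, combine Proposition~\ref{prop:lower}(ii) with Proposition~\ref{prop:lower}(i), taking $\tau=0$ and $h=\hd$.
\end{proof}

The first term is present even for a known link. The unknown link therefore costs nothing in rate if and only if
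\[
\delta\lesssim n^{-3/(4\beta+2)}.
\]
This window is much wider than the $n^{-1/2}$ neighbourhood in which $b$ cannot be told from zero. Beyond it the difficulty is that of estimating the slope of the link. From $\delta\asymp\hd$ onwards it is that of estimating the link itself. In particular, over classes with a fixed positive $\delta$, no choice of basis makes the problem parametric.

For $\alpha=1$ and $\delta=\Delta$, the worst separation gives the rate $n^{-1/2}+n^{-(2\beta-1)/(2\beta+1)}$. With a regular boundary, root-$n$ excess risk is thus attainable at all separations if and only if $\beta\ge\frac32$.

\section{When the derived link beats the fitted link}

\subsection{The minimax rate of fitting}
\begin{theorem}[From deriving to fitting]\label{thm:fit}
Let $\delta=\Delta\in[n^{-1/2},1]$ and $0\le\tau\le\frac12$. If $\alpha=1$, assume also $\Delta\le\hd$. Then
\[
\mathcal E_\tau(n)\asymp\Delta^{-\alpha}r(h_\tau)^{1+\alpha},\qquad
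h_\tau=\max\{\hd,\ \min(\tau^{1/\beta},\hf)\}.
\]
In particular,
\[
\Efit(n)\asymp\Delta^{-\alpha}\min\Bigl\{\Delta^{\frac1{2\beta-1}}n^{-\frac{\beta-1}{2\beta-1}},\;n^{-\frac\beta{2\beta+1}}\Bigr\}^{1+\alpha}.
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}(i). For the upper bound, note that $\hf\ge\hd$ if and only if $\Delta\le\hd$.

\emph{Weak separation: $\Delta\le\hd$.} Here $h_\tau=\min\{\max(\hd,\tau^{1/\beta}),\hf\}$. In view of Proposition~\ref{prop:upper}(ii), it suffices to attain $\Delta^{-\alpha}t^{1+\alpha}$ for
\[
t=r(\hf),\qquad t^2=\Delta^2\hf^{2\beta-2}=1/(n\hf).
\]
Fix $x$, put $s=S_0(x)$, and define $h$ by \eqref{eq:h} with $h_*=\hf$. Then $h\ge\Delta$. On the shell $A=\{s\le S_0\le s+h\}$, regress the labels by least squares on all polynomials in the features of degree at most $2\lceil\beta\rceil^2$. Classify $x$ by comparing the fitted value $\widehat\eta(x)$ with $\frac12$.

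We first approximate $\eta$. The functions $v_c=e^{S_c-s}-1$ are quadratic polynomials. On $A$ they satisfy $|v_c|\lesssim h$, $1+v_c\ge e^{-1}$ and $|v_1-v_0|\lesssim\Delta$. Let $F(v)=\varphi(s+\log(1+v))$, and let $F_0$ be its Taylor polynomial at $0$ of degree $\lceil\beta\rceil-1$. Then $|F'-F_0'|\lesssim h^{\beta-1}$ on the relevant range, so
\[
\Lambda=b+F_0(v_1)-F_0(v_0)+O(\Delta h^{\beta-1})\quad\text{on }A.
\]
Since $|\Lambda|\lesssim\Delta$, replacing $\sigma$ by its Taylor polynomial of degree $\lceil\beta\rceil$ costs $O(\Delta^\beta)$. There is thus an admissible polynomial $\eta_0$ with $\sup_A|\eta-\eta_0|\lesssim\Delta h^{\beta-1}$.

Let $e$ be the vector of an orthonormal basis of these polynomials for the training law conditioned on $A$. We claim that $\sup_A\|e\|\lesssim1$. Pass to whitened polar coordinates and map the radial interval affinely onto $[0,1]$. The polynomials then lie in one fixed finite-dimensional space of polynomial functions on $[0,1]\times\mathbb S^{d-1}$. The training density varies by a bounded factor on $A$. So the conditional law dominates a constant multiple of the uniform law on $[\frac12,1]\times\mathbb S^{d-1}$. Equivalence of norms proves the claim.

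Put $N=n\int_Aw\,dP\gtrsim nh\rho(s)$ and
\[
\Gamma=\frac1N\sum_{x_i\in A}e(x_i)e(x_i)^\T,\qquad
W=\frac1N\sum_{x_i\in A}e(x_i)\{y_i-\eta_0(x_i)\}.
\]
Then $\E\Gamma=I$ and $\|\E W\|\lesssim\Delta h^{\beta-1}$. If $N\ge1$, expanding fourth powers gives
\[
\E\|\Gamma-I\|^4+\E\|W-\E W\|^4\lesssim N^{-2}.
\]
When $\|\Gamma-I\|\le\frac12$ we have $\widehat\eta(x)-\eta_0(x)=e(x)^\T\Gamma^{-1}W$. An error requires $|\widehat\eta(x)-\eta(x)|\gtrsim|\Lambda(x)|$. So for $h<1$ and $N\ge1$, Markov's inequality and \eqref{eq:u} give
\[
\Prob(\text{error at }x)\lesssim\frac{(\Delta^2h^{2\beta-2}+N^{-1})^2}{\Lambda(x)^4}
\lesssim\Bigl(\frac{t^2u(s)}{\Lambda(x)^2}\Bigr)^2 .
\]
If $h=1$ or $N<1$, then $t^2u(s)\gtrsim\Delta^2\gtrsim\Lambda(x)^2$ and the final bound is trivial. Lemma~\ref{lem:int} completes this case.

\emph{Strong separation: $\Delta>\hd$ and $\alpha=0$.} Here $r(h_\tau)=\hd^\beta=:t$. On $[j,j+1]$ the links have $C^\beta$ norm $\lesssim1+j$. They can be covered there in supremum norm, at radius $te^{\nu j/8}$, with logarithmic cardinality $\lesssim\{(1+j)/(te^{\nu j/8})\}^{1/\beta}$ \citep[Thm.~2.7.1]{vw1996}. A single function suffices for large $j$. Joining these covers gives a finite family of logarithmic cardinality $\lesssim t^{-1/\beta}=nt^2$.

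Under the training law each $S_c$ has density $\lesssim e^{-\nu s/2}$. One member of the family therefore yields a posterior within $O(t)$ of $\eta$ in $L^2$. Least squares over $M$ fixed functions with values in $[0,1]$ has expected squared $L^2$ error at most twice the smallest one, plus $O((1+\log M)/n)$ \citep[Thm.~7.1]{gyorfi2002}. Hence $\E\|\widehat\eta-\eta\|_{L^2(P)}^2\lesssim t^2$. The plug-in excess risk is at most $2\|\widehat\eta-\eta\|_{L^1(P)}$, which finishes the proof.
\end{proof}

\begin{corollary}[The gap]\label{cor:gap}
Let $\delta=\Delta$ and $\alpha\in\{0,1\}$.

\textup{(a)} For $n^{-1/2}\le\Delta\le\hd$,
\[
\Efit(n)/\Eder(n)\asymp\min\{\hf^{-1/2},\,(\hf/\hd)^{\beta-1}\}^{1+\alpha}.
\]
This ratio tends to infinity if and only if $n^{-1/2}\ll\Delta\ll n^{-1/(2\beta+1)}$. For $\alpha=0$ and $\Delta\ge\hd$, the ratio is of order one.

\textup{(b)} At $\Delta=n^{-3/(4\beta+2)}$ the derived rule has the known-link rate. At this separation, $\Efit(N)\le\Eder(n)$ requires
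\[
N\gtrsim n^{1+1/(2\beta+1)}.
\]
\end{corollary}
\begin{proof}
For (a), divide the rates of Theorems~\ref{thm:fit} and~\ref{thm:der}, using $r(\hf)=(n\hf)^{-1/2}$.

For (b), $\Efit$ is nonincreasing in the sample size, so we may assume $n\le N\le n^{3/2}$. Then $N^{-1/2}\le\Delta\le N^{-1/(2\beta+1)}$, and Theorem~\ref{thm:fit} applies with sample size $N$. It gives $(\Delta N^{1-\beta})^{1/(2\beta-1)}\lesssim n^{-1/2}$. That is, $N^{\beta-1}\gtrsim n^{2(\beta^2-1)/(2\beta+1)}$.
\end{proof}

For twice differentiable links, fitting thus needs order $n^{6/5}$ observations. The exponent tends to $\frac43$ as $\beta\downarrow1$.

Theorem~\ref{thm:fit} also shows how accurate the elliptical model must be, when $\gamma$ is known and $\Delta\le\hd$. The derived rate survives distortions up to $\tau\asymp\hd^\beta$. The advantage then shrinks, and it is gone at $\tau\asymp\hf^\beta$. Inside the gap $\hf\to0$, so every procedure with the derived rate is sensitive to a vanishing reweighting of the features.

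\subsection{The efficiency of logistic regression on a finite basis}
The loss is also visible for logistic regression itself, under the exact elliptical model. Take the centres and scatters as known. Let the link be $\varphi+\sum_{j\le m}\vartheta_j\psi_j$, renormalized, with true value $\vartheta=0$. The $\psi_j$ are bounded, centred and orthonormal in $L^2(\rho)$. The unknowns are $\vartheta$ and the log prior odds.

Compare the maximizer of the joint likelihood with logistic regression on
\[
Z=\bigl(1,\{\psi_j(S_1)-\psi_j(S_0)\}_{j\le m}\bigr),
\]
with the known part of $\Lambda$ as an offset. Assume that $\E ZZ^\T$ is nonsingular. For each estimator, integrate the asymptotic variance of $\sqrt n\,\widehat\Lambda(x)$ against $\eta(1-\eta)\,dP$; this is the weighting given by the excess logistic risk. Let $\mathrm{Eff}$ be the ratio of the two integrals, joint over logistic.

\begin{proposition}\label{prop:eff}
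We have
\[
\mathrm{Eff}=\frac1{m+1}\,\E\Bigl[\eta(1-\eta)\Bigl\{\frac1{\pi_0\pi_1}+\sum_{j\le m}\bigl(\psi_j(S_1)-\psi_j(S_0)\bigr)^2\Bigr\}\Bigr].
\]
\textup{(a)} For a fixed link satisfying \textup{(A1)}, fixed priors and fixed Lipschitz $\psi_j$, $\mathrm{Eff}\to1/(m+1)$ as $\sup|S_1-S_0|\to0$.

\textup{(b)} Fix two classes with $S_0\not\equiv S_1$, and let $F$ be the distribution function of $S$. Let $1,\psi_1,\dots,\psi_m$ span the piecewise polynomials in $F(s)$ of degree below $q$ on $N$ equal cells. For fixed $q$ and $N\to\infty$,
\[
\mathrm{Eff}\to2\,\E[\eta(1-\eta)].
\]
\end{proposition}
\begin{proof}
The joint likelihood factors into a Bernoulli label, an exponential family for $S$, and a uniform direction. Its information is $I_{\mathrm d}=\operatorname{diag}(\pi_0\pi_1,I_m)$. The logistic information is $I_{\mathrm f}=\E[\eta(1-\eta)ZZ^\T]$. The gradient of $\Lambda(x)$ in the parameters is $Z(x)$. The two integrated variances are therefore $\operatorname{tr}(I_{\mathrm d}^{-1}I_{\mathrm f})$ and $m+1$, which gives the formula.

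In (a), $\eta\to\pi_1$ and the sum tends to zero, both uniformly.

In (b), $m+1=qN$. The sum is unchanged if we adjoin the constant function and pass to the cellwise Legendre basis. It is $O(N)$ everywhere. When $S_0$ and $S_1$ lie in different cells, it equals $N\sum_cH(NF(S_c))$, where $H$ is bounded and $1$-periodic with mean $q$. Since $S_0\ne S_1$ almost surely, the probability that they share a cell tends to zero. Each $F(S_c)$ has a density, so the Riemann--Lebesgue lemma gives $\E[\eta(1-\eta)H(NF(S_c))]\to q\,\E[\eta(1-\eta)]$.
\end{proof}

The limit in (b) is the asymptotic error of the nearest-neighbour rule, which lies between $R^\star$ and $2R^\star(1-R^\star)$ \citep{cover1967}. It never exceeds $\frac12$.

Part (a) explains the reversal of Efron's conclusion. As the classes merge, the joint likelihood pays nothing for the parameters they share. Logistic regression pays for each new direction that those parameters add to the log-odds. In Efron's model the shared covariance adds none, because the log-odds stay linear. An unknown link adds infinitely many.

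\section{Discussion and limitations}

\paragraph{What the paper establishes.}
Table~\ref{tab:map} collects the rates without a margin condition. Fitting is rate-optimal for classes at a fixed separation, which is consistent with the empirical parity reported by \citet{zab2026}. The benefit of the elliptical model appears for weak signals. To obtain it, the coefficients of the link must come from the radius law; taking only the basis from the model is not enough.

\begin{table}[ht]
\centering
\caption{Regime map: minimax excess risk for $\alpha=0$ and $\delta=\Delta$. For $\alpha=1$ each entry $r$ becomes $r^2/\Delta$, with the bottom right entry then proved only as a lower bound.}
\label{tab:map}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Separation & Derived link & Fitted link\\
\midrule
$n^{-1/2}\le\Delta\le n^{-3/(4\beta+2)}$ & $n^{-1/2}$ & $(\Delta n^{1-\beta})^{1/(2\beta-1)}$\\
$n^{-3/(4\beta+2)}\le\Delta\le n^{-1/(2\beta+1)}$ & $\Delta\,n^{-(\beta-1)/(2\beta+1)}$ & $(\Delta n^{1-\beta})^{1/(2\beta-1)}$\\
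$n^{-1/(2\beta+1)}\le\Delta\le1$ & $n^{-\beta/(2\beta+1)}$ & $n^{-\beta/(2\beta+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope and caveats.}
\emph{(i) Open cases.} For the fitted problem, Proposition~\ref{prop:lower} gives a lower bound at every $(\alpha,\Delta,\delta)$. We have not matched it when $\delta\ll\Delta$, or when $\alpha=1$ and $\Delta\gg\hd$.

\emph{(ii) Meaning of the fitted bound.} Theorem~\ref{thm:fit} is a worst-case statement over selection weights. The statement about logistic regression at $w=1$ is Proposition~\ref{prop:eff}, which concerns the log-odds and known geometry.

\emph{(iii) Tuning.} The derived rule uses $\beta$, $\nu$ and $L$. We do not address adaptation to them.

\emph{(iv) Dimension and tails.} The dimension is fixed. Condition (A1) describes polynomial tails of any index, and so excludes the Gaussian generator.

\emph{(v) Finite samples.} The constants are not optimized, and we report no experiments.

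\section{Conclusion}
With a shared unknown generator, elliptical discriminant analysis is parametric precisely when the intercept of the log-odds is small enough. A kernel inversion of the pooled radius law is minimax throughout the model and needs no moments. An additive model for the labels sees the link only through differences between two nearby radii. For weakly separated classes this costs a power of the sample size, whatever basis or smoothing method is used.

\end{document}
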